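# A KANTOROVICH-TYPE THEOREM FOR THE MODIFIED INEXACT NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the modified inexact Newton method of Huang and Abduwali in Banach spaces. Let $F'$ be $L$-Lipschitz on the ball of radius $1/(L\gamma)$ about $x_0$, where $\|F'(x_0)^{-1}\|\le\gamma$. Let $\|F(x_0)\|\le\eta$, and let the forcing terms be at most $\theta<1$. We prove convergence when
$$h:=L\gamma^2\eta\le\max\Big\{\frac{0.47(1-\theta)}{1+\theta},\ \frac{1-\theta}{4-3\theta}\Big\},$$
and, for exact steps, when $h\le0.495$. This removes the uniform bound on the inverse derivatives from the known theorem and enlarges the range of $h$ for every $\theta$. The criterion is asymptotically optimal as $\theta\to1$. For exact steps we construct a problem in $(\mathbb R^3,\|\cdot\|_1)$ with $h<1/2$ on which the method breaks down. Thus the best constant for exact steps, over all Banach spaces, lies in $[0.495,\,0.5)$.

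AMS Mathematics Subject Classification: 65H10, 65J15, 49M15.

Key words and phrases: Modified inexact Newton method, Semi-local convergence, Kantorovich condition, Forcing term.

## 1. Introduction

Let $X,Y$ be Banach spaces, let $D\subset X$ be open, and let $F:D\to Y$ be Fréchet differentiable. We seek a solution of
$$F(x)=0. \tag{1.1}$$
The inexact Newton method of Dembo, Eisenstat and Steihaug [2] solves each Newton equation only up to a relative residual $\eta_k$, the forcing term. Huang and Abduwali [6] proposed to evaluate the derivative at a predicted point $\hat x_k$, obtained from the preceding derivative.

**Algorithm 1.1: Modified inexact Newton method**

1. Given $x_0$, set $\hat x_0=x_0$.
2. For $k=0,1,\dots$ do:
   - 2.1. Choose $\eta_k\in[0,1)$ and $s_k$ with $F'(\hat x_k)s_k=-F(x_k)+r_k$ and $\|r_k\|\le\eta_k\|F(x_k)\|$.
   - 2.2. Set $x_{k+1}=x_k+s_k$.
   - 2.3. Set $\hat x_{k+1}=x_{k+1}-F'(\hat x_k)^{-1}F(x_{k+1})$.

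We call a run *well defined* if all its points lie in $D$ and every $F'(\hat x_k)$ is invertible. Let $B$ be the closed ball with centre $x_0$ and radius $R$. Our standing hypothesis, with $L,\gamma,\eta>0$, is
$$\begin{gathered}B\subset D,\qquad \|F'(x)-F'(y)\|\le L\|x-y\|\quad(x,y\in B),\\ \|F'(x_0)^{-1}\|\le\gamma,\qquad\|F(x_0)\|\le\eta,\qquad \eta_k\le\theta<1 .\end{gathered}\tag{H}$$
Throughout, $h=L\gamma^2\eta$ and $\varepsilon=1-\theta$.

The main theorem of [6] (Theorem 3.3 there, stated in $\mathbb R^n$) assumes in addition that
$$\|F'(\hat x_k)^{-1}\|\le\gamma\quad\text{for all }k. \tag{1.2}$$
It gives convergence if
$$\sigma:=\theta+\frac h2\big[(2+\theta)^2+1\big]<1,\qquad R=\frac{(1+\theta)\gamma\eta}{1-\sigma}. \tag{1.3}$$
For $\theta=0$ this means $h<0.4$. As $\theta\to1$ the bound on $h$ is asymptotic to $(1-\theta)/5$. We know of no later improvement for Algorithm 1.1.

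For Newton's method, Kantorovich's theorem [10] needs only $h\le1/2$ and nothing like (1.2). Theorems of this type for the classical inexact Newton method were given by Guo [5], Shen and Li [12], and Ferreira and Svaiter [4]. See [1] for a refinement that uses an additional centre majorant. In the Lipschitz case, with residuals preconditioned by $F'(x_0)^{-1}$, the criterion of [4] is $h<1/2$ together with
$$h\le\frac12\Big(\frac{1-\theta}{1+\theta}\Big)^2. \tag{1.4}$$
If the steps are exact and the derivative is taken halfway between the iterate and the predicted point, one obtains the method of King [7] and Werner [13]; see also [9]. Its semi-local convergence was studied by Potra [11], and its monotone convergence for a Riccati equation by Liang and Ling [8]. These results concern other iterations than Algorithm 1.1.

In this paper we prove the following, under (H) with the radii specified in the theorems.

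1. Without (1.2), the method converges if
$$h\le H(\theta):=\max\Big\{\frac{0.47(1-\theta)}{1+\theta},\ \frac{1-\theta}{4-3\theta}\Big\}, \tag{1.5}$$
or if $\theta=0$ and $h\le0.495$. This contains the theorem of [6], including its ball. The bound $H(\theta)$ also exceeds that in (1.4) for $\theta\ge0.031$, and it is of order $1-\theta$ rather than $(1-\theta)^2$.
2. If (1.2) is kept, then $h+\frac12(1+\theta)^2h^2\le1-\theta$ suffices.
3. Both criteria are asymptotically optimal as $\theta\to1$.
4. Kantorovich's condition $h\le1/2$ does not suffice for Algorithm 1.1 in general norms, even with exact steps.

The main idea is to follow the predicted points rather than the iterates. The residual $r_k$ cancels from the linear equation for $\hat x_{k+1}-\hat x_k$, so these points perform Newton steps with only quadratic perturbations.

Section 2 derives the one-step estimates. Section 3 contains the convergence theorems, an affine invariant version and the rate of convergence. Section 4 gives the examples behind statements 3 and 4, and Section 5 lists what remains open.

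## 2. One step of the modified inexact Newton method

Replace $F$ by $z\mapsto L\gamma^2F(x_0+z/(L\gamma))$. This maps runs of Algorithm 1.1 to runs with the same forcing terms, and it multiplies distances by $L\gamma$. Hence in all lemmas and proofs of Sections 2 and 3 we assume
$$x_0=0,\qquad L=\gamma=1,\qquad \eta=h. \tag{2.1}$$
We write
$$A_k=F'(\hat x_k),\qquad f_k=\|F(x_k)\|,\qquad \hat f_k=\|F(\hat x_k)\|,$$
$$p_k=\hat x_k-x_k,\qquad v_k=x_{k+1}-\hat x_k,\qquad d_k=\hat x_{k+1}-\hat x_k=v_k+p_{k+1}.$$

**Lemma 2.1.** *Suppose that $x_j,\hat x_j$ are defined and lie in $B$ for $j\le k$, and that $\|A_k^{-1}\|\le1/a$. Then*
$$a\|v_k\|\le\hat f_k+\theta f_k+\tfrac12\|p_k\|^2, \tag{2.2}$$
$$a\|v_k\|\le\theta f_k+\|d_{k-1}\|\,\|p_k\|\qquad(k\ge1). \tag{2.3}$$
*If $x_{k+1}\in B$, then*
$$f_{k+1}\le\theta f_k+\tfrac12\big(\|p_k\|^2+\|v_k\|^2\big),\qquad a\|p_{k+1}\|\le f_{k+1},\qquad a\|d_k\|\le\hat f_k+\tfrac12\|v_k\|^2. \tag{2.4}$$
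*If also $\hat x_{k+1}\in B$, then*
$$\hat f_{k+1}\le\tfrac12\|p_{k+1}\|\big(\|v_k\|+\|d_k\|\big). \tag{2.5}$$
*Finally, let $\theta=0$, let $x^*\in B$ be a zero of $F$, and put $E_j=\|x_j-x^*\|$, $\hat E_j=\|\hat x_j-x^*\|$. Then*
$$2aE_{k+1}\le\|p_k\|^2+\hat E_k^2,\qquad 2a\hat E_{k+1}\le E_{k+1}\big(\|v_k\|+\hat E_k\big), \tag{2.6}$$
*where the second inequality requires $x_{k+1}\in B$.*

*Proof.* Put $T(z)=F(z)-F(\hat x_k)-A_k(z-\hat x_k)$. Integrating $F'-A_k$ along a segment gives
$$\|T(z)-T(z')\|\le\tfrac12\|z-z'\|\big(\|z-\hat x_k\|+\|z'-\hat x_k\|\big)\qquad(z,z'\in B).$$
In particular, $\|T(z)\|\le\frac12\|z-\hat x_k\|^2$.

We have $A_kv_k=r_k-F(x_k)-A_kp_k$, and $F(x_k)=-A_{k-1}p_k$ if $k\ge1$. Hence
$$A_kv_k=-F(\hat x_k)+r_k-T(x_k),\qquad A_kv_k=r_k+(A_{k-1}-A_k)p_k ,$$
which give (2.2) and (2.3). The first identity and $A_kp_{k+1}=-F(x_{k+1})$ yield in turn
$$F(x_{k+1})=r_k+T(x_{k+1})-T(x_k),$$
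$$A_kd_k=-F(\hat x_k)-T(x_{k+1}),$$
$$F(\hat x_{k+1})=T(\hat x_{k+1})-T(x_{k+1}).$$
These give (2.4) and (2.5). Lastly, $A_k(\hat x_k-x^*)=F(\hat x_k)+T(x^*)$. For $r_k=0$ it follows that
$$A_k(x_{k+1}-x^*)=T(x^*)-T(x_k),\qquad A_k(\hat x_{k+1}-x^*)=T(x^*)-T(x_{k+1}),$$
and this proves (2.6). □

The first inequality in (2.4) is the one used in [6]. Identities like the last two occur in [8] for the King–Werner method and quadratic $F$.

## 3. Semi-local convergence analysis

The first lemma is standard; compare [4, Proposition 3.1 and Corollary 3.5].

**Lemma 3.1.** *Let $R\le1$, $h<1/2$ and $z\in B$. If $\|z\|<1$, then $\|F'(z)^{-1}\|\le1/(1-\|z\|)$. Moreover,*
$$(1-\|z\|)^2\ge1-2h-2\|F(z)\|. \tag{3.1}$$
*There is at most one zero of $F$ in $B$, and its norm is at most $t^*=1-\sqrt{1-2h}$. It exists if $R\ge t^*$.*

*Proof.* The map $G(z)=z-F'(0)^{-1}F(z)$ satisfies $\|G'(z)\|\le\|z\|$ and $\|G(z)\|\le h+\frac12\|z\|^2$. The first bound and the Neumann series give the estimate of the inverse. The second gives $\|z\|\le\|F(z)\|+h+\frac12\|z\|^2$, which is (3.1). Thus every zero lies in $B\cap\{\|z\|\le t^*\}$. On this set $G$ is a contraction, and it maps the set into itself if $R\ge t^*$. □

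For the next lemma put
$$b=(1+\theta)h,\qquad \varphi=\theta h+\tfrac12b^2 .$$

**Lemma 3.2.** *Let $0<\alpha\le1$, $q=\varphi/\alpha^2$ and $\omega$ satisfy*
$$q<\varepsilon,\qquad h+\tfrac12b^2\le\varepsilon,\qquad\max\{q,\ h+\tfrac12\varphi\}\le\omega\le1-\tfrac12q. \tag{3.2}$$
*For $k\ge1$, let $(I_k)$ be the statement that $x_j,\hat x_j\in B$ for $j\le k$ and*
$$f_k\le\varphi,\qquad\alpha\|p_k\|\le f_k,\qquad\|d_{k-1}\|\,\|p_k\|\le\varepsilon f_k,\qquad\hat f_k\le\omega\varphi .$$

(i) *If $R\ge\max\{b,\ h+\frac12b^2\}$, then $(I_1)$ holds.*

(ii) *Assume $(I_k)$ and $\|A_k^{-1}\|\le1/\alpha$. Then $\|v_k\|\le q\alpha$. If $x_{k+1}\in B$, then $f_{k+1}\le(\theta+q)f_k$ and $\|d_k\|\le q\alpha$. If also $\hat x_{k+1}\in B$, then $(I_{k+1})$ holds.*

*Proof.* (i) Apply Lemma 2.1 with $k=0$, $a=1$ and $p_0=0$. It gives successively
$$\|v_0\|\le b,\qquad \|p_1\|\le f_1\le\varphi,\qquad \|d_0\|\le h+\tfrac12b^2\le\varepsilon,$$
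$$\hat f_1\le\tfrac12\varphi\big(b+h+\tfrac12b^2\big)=\varphi\big(h+\tfrac12\varphi\big).$$

(ii) By (2.3), $\alpha\|v_k\|\le f_k\le q\alpha^2$. Then (2.4) gives
$$f_{k+1}\le\theta f_k+f_k^2/\alpha^2\le(\theta+q)f_k,\qquad\alpha\|p_{k+1}\|\le f_{k+1},$$
$$\alpha\|d_k\|\le q\alpha^2\big(\omega+\tfrac12q\big)\le q\alpha^2 .$$
Hence $\|d_k\|\,\|p_{k+1}\|\le qf_{k+1}\le\varepsilon f_{k+1}$. By (2.5), $\hat f_{k+1}\le q\varphi\le\omega\varphi$. □

We can now prove the main theorem. It does not assume (1.2).

**Theorem 3.3.** *Assume* (H) *and one of the following conditions.*

(A) *There is $\nu\in(0,\frac12)$ such that*
$$(1+\theta)h\le\nu,\qquad\theta\le3\nu-\tfrac92\nu^2-4\nu^3,\qquad R=\frac{(1+\theta)\gamma\eta}{\nu}.$$

(B) *We have*
$$h\le\frac{1-\theta}{4-3\theta},\qquad R=\frac{(1+\theta)\gamma\eta}{1-2(1+\theta)h}.$$

*Then $R\le1/(L\gamma)$, and every run of Algorithm 1.1 is well defined and stays in $B$. Both $x_k$ and $\hat x_k$ converge to a point $x^*$, which is the only zero of $F$ in $B$ and satisfies $\|x^*-x_0\|\le(1-\sqrt{1-2h})/(L\gamma)$.*

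*Proof. Case* (A). Clearly $R\le1/(L\gamma)$. Before normalizing, increase $L$ until $(1+\theta)h=\nu$. Then $B$ becomes the closed unit ball.

We show by induction that there are $a_k\in(0,1]$ and $w_k,c_k\ge0$ with
$$\|\hat x_k\|\le1-a_k,\qquad\hat f_k\le w_ka_k^2,\qquad\theta f_k+\tfrac12\|p_k\|^2\le c_ka_k^2,\qquad w_k+c_k\le\nu, \tag{3.3}$$
and that $x_k\in B$. For $k=0$ take $a_0=1$, $w_0=h$, $c_0=\theta h$.

Assume (3.3), and put
$$t=w_k+c_k,\qquad m=c_k+\tfrac12t^2,\qquad\delta=w_k+\tfrac12t^2 .$$
Then $m+\delta=t+t^2<1$. Lemma 3.1 gives $\|A_k^{-1}\|\le1/a_k$. By (2.2), $\|v_k\|\le ta_k$, so $x_{k+1}\in B$. By (2.4),
$$f_{k+1}\le ma_k^2,\qquad\|p_{k+1}\|\le ma_k,\qquad\|d_k\|\le\delta a_k .$$
Thus $\hat x_{k+1}\in B$, and (2.5) gives $\hat f_{k+1}\le\frac12m(t+\delta)a_k^2$. The first three inequalities of (3.3) therefore hold at $k+1$ with
$$a_{k+1}=(1-\delta)a_k,\qquad w_{k+1}=\frac{m(t+\delta)}{2(1-\delta)^2},\qquad c_{k+1}=\frac{\theta m+\frac12m^2}{(1-\delta)^2}.$$
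Since $1-\delta=m+(1-t-t^2)$, we have $(1-\delta)^2\ge4m(1-t-t^2)$. Consequently
$$w_{k+1}+c_{k+1}=\frac{m\,(\theta+t+\frac12t^2)}{(1-\delta)^2}\le\frac{\theta+t+\frac12t^2}{4(1-t-t^2)}\le\frac{\theta+\nu+\frac12\nu^2}{4(1-\nu-\nu^2)}\le\nu .$$
The last step is exactly the cubic inequality in (A). This closes the induction.

The sequence $a_k$ is positive and decreasing, and
$$\|d_k\|\le a_k-a_{k+1},\qquad\hat f_k+\tfrac12\|v_k\|^2\le\delta a_k^2\le a_k-a_{k+1}.$$
Hence $\hat x_k$ converges to some $x^*\in B$, while $\hat f_k\to0$ and $v_k\to0$. So $F(x^*)=0$ and $x_k\to x^*$.

*Case* (B). Here $h\le\varepsilon/(1+3\varepsilon)\le\frac14$. Also $b\le\frac13$, because $3\varepsilon(2-\varepsilon)\le1+3\varepsilon$. The normalized radius $R=b/(1-2b)$ thus satisfies $b\le R\le3b\le1$.

First we claim that
$$\varphi<\varepsilon(1-2h-4h\varphi),\qquad\varphi/h\le2(1-2h-4h\varphi). \tag{3.4}$$
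The left sides increase with $h$ and the right sides decrease, so it suffices to check $h=\varepsilon/(1+3\varepsilon)$. The number $\psi=\varphi/h=\theta+\frac12(1+\theta)b$ satisfies
$$\psi\le1-\varepsilon+2h,\qquad\psi\le\tfrac43-\tfrac76\varepsilon .$$
The first inequality of (3.4) reads $\psi<1+\varepsilon-4\varepsilon h\psi$. It follows from $h(1+2\varepsilon\psi)<\varepsilon$, which holds because $\psi<\frac32$.

The second reads $\psi(1+8h^2)+4h\le2$. From $(1+3\varepsilon)^2\ge12\varepsilon$ we get $h^2\le\varepsilon/12$ and $h\le(1+3\varepsilon)/12$. Hence
$$\psi(1+8h^2)+4h\le\big(\tfrac43-\tfrac76\varepsilon\big)\big(1+\tfrac23\varepsilon\big)+\tfrac13+\varepsilon=\tfrac53+\tfrac{13}{18}\varepsilon-\tfrac79\varepsilon^2\le\tfrac53+\tfrac{169}{1008}<2 .$$
This proves (3.4).

Now take $\alpha=(1-2h-4h\varphi)^{1/2}$ and $\omega=2h$ in Lemma 3.2. By (3.4), $q<\varepsilon$ and $\varphi\le q\le2h$. Furthermore, $h+\frac12b^2\le h(1+2\varepsilon)\le\varepsilon$ and $\omega+\frac12q\le3h<1$. So (3.2) holds.

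Next, $4h\varphi=4\theta h^2+2hb^2\le\frac32b^2$, and therefore
$$\alpha^2(1-q)^2\ge\alpha^2-2\varphi=1-2b-b^2-4h\varphi\ge1-2b-\tfrac52b^2 .$$
On the other hand, $R=b+2bR$ and $b\le R\le3b$ give
$$(1-R)^2=1-2b-(4bR-R^2)\le1-2b-3b^2 .$$
It follows that
$$1-\alpha+q\alpha\le R. \tag{3.5}$$

Since $R\ge b+2b^2$, the statement $(I_1)$ holds. Assume $(I_k)$. Then (3.1) and $\hat f_k\le2h\varphi$ give $\|\hat x_k\|\le1-\alpha$, so $\|A_k^{-1}\|\le1/\alpha$. By Lemma 3.2(ii) and (3.5), first $x_{k+1}$ and then $\hat x_{k+1}$ lie in $B$. Thus $(I_{k+1})$ holds.

We conclude that $f_k\le(\theta+q)^{k-1}\varphi$ for $k\ge1$, where $\theta+q<1$. Since $\alpha\|s_k\|\le(1+\theta)f_k$ and $\alpha\|p_k\|\le f_k$, both sequences converge to a zero $x^*\in B$.

In both cases, uniqueness and the bound on $\|x^*-x_0\|$ follow from Lemma 3.1, applied with the original $L$. □

**Remark 3.1.** The choice $\nu=0.47(1-\theta)$ satisfies the cubic inequality in (A) for $0\le\theta\le\frac38$. Indeed, $3\nu-\frac92\nu^2-4\nu^3-\theta$ is then concave in $\theta$, equals $0.000658$ at $\theta=0$, and exceeds $0.016$ at $\theta=\frac38$. For $\theta>\frac38$ the second term in (1.5) is the larger one. Hence $h\le H(\theta)$ guarantees convergence whenever (H) holds with $R=1/(L\gamma)$.

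**Remark 3.2.** Theorem 3.3 contains the theorem of [6] and needs no larger ball. To see this, assume (1.3).

If $h\le\varepsilon/(4-3\theta)$, use (B). Its radius is at most that in (1.3), since $\sigma\ge2(1+\theta)h$.

Otherwise $\varepsilon/(4-3\theta)<h<2\varepsilon/(5+4\theta+\theta^2)$, which forces $\theta<0.3$. Take $\nu=0.47\varepsilon$. Then $(1+\theta)h\le\nu$, because $2(1+\theta)\le0.47(5+4\theta+\theta^2)$. Also $1-\sigma\le\varepsilon-\frac52h<\frac38\varepsilon<\nu$. So (A) applies with a smaller radius than that in (1.3).

For exact steps, the error estimates (2.6) give a larger constant.

**Theorem 3.4.** *Assume* (H) *with $\theta=0$, $h\le0.495$ and $R=\gamma\eta/0.495$. Then the conclusions of Theorem 3.3 hold, and*
$$\|x_k-x^*\|\le0.04\,R\,(0.825)^{2^{k-3}-1}\qquad(k\ge3).$$

*Proof.* Increase $L$ until $h=0.495$, and normalize. Then $B$ is the unit ball, and Lemma 3.1 gives a zero $x^*$ with $\hat E_0=\|x^*\|\le0.9$.

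We apply Lemma 2.1 for $k=0,1,2$, with a lower bound $a_k$ for $1-\|\hat x_k\|$. We use (2.2) for $v_0$, (2.3) for $v_1$ and $v_2$, and (2.4) and (2.6) for the remaining columns below. From (2.5) and the first row we have $\hat f_1\le0.0683$. The number $a_{k+1}$ is $a_k$ minus the bound for $\|d_k\|$. All other entries are upper bounds, computed from the preceding entries and rounded upwards.

| $k$ | $a_k$ | $\lVert v_k\rVert$ | $\lVert p_{k+1}\rVert$ | $\lVert d_k\rVert$ | $E_{k+1}$ | $\hat E_{k+1}$ |
|---|---|---|---|---|---|---|
| 0 | 1 | 0.4950 | 0.1226 | 0.6176 | 0.4050 | 0.2825 |
| 1 | 0.3824 | 0.1981 | 0.0710 | 0.2300 | 0.1241 | 0.0780 |
| 2 | 0.1524 | 0.1072 | – | – | 0.0365 | 0.0222 |

Each new point lies in the open unit ball, since $\|v_k\|<a_k$ for $k\le2$, $\|d_k\|<a_k$ for $k\le1$, and $\hat E_3<0.1$.

Now suppose that $E_k\le0.04\lambda$ and $\hat E_k\le0.025\lambda$ with $0<\lambda\le1$. This is true for $k=3$ with $\lambda=1$. We may take $a=0.075$, and $\|p_k\|\le0.065\lambda$. By (2.6),
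$$E_{k+1}\le\frac{0.065^2+0.025^2}{0.15}\,\lambda^2\le0.033\lambda^2 .$$
So $x_{k+1}\in B$ and $\|v_k\|\le E_{k+1}+\hat E_k\le0.058\lambda$. By (2.6) again,
$$\hat E_{k+1}\le\frac{0.033\cdot0.083}{0.15}\,\lambda^3\le0.02\lambda^2 .$$
Thus the same bounds hold at $k+1$ with $0.825\lambda^2$ in place of $\lambda$. Induction and Lemma 3.1 finish the proof. □

If (1.2) is retained, the range of $h$ is wider still.

**Theorem 3.5.** *Put $\sigma_1=\theta+\frac12(1+\theta)^2h$ and $\sigma_2=\theta+h\sigma_1$. Assume* (H), (1.2) *and*
$$h+\tfrac12(1+\theta)^2h^2\le1-\theta,\qquad R=(1+\theta)\gamma\eta\Big(1+\frac{\sigma_1}{1-\sigma_2}\Big).$$
*Then $\sigma_2<1$, the run stays in $B$ and converges to a zero of $F$, and $\|F(x_k)\|\le\sigma_1\sigma_2^{k-1}\eta$ for $k\ge1$.*

*Proof.* Take $\alpha=1$, $q=\varphi=h\sigma_1$ and $\omega=h+\frac12\varphi$ in Lemma 3.2. We have $q<h+\frac12b^2\le\varepsilon$, so $\sigma_2=\theta+q<1$. Also
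$$\omega+\tfrac12q=h+\varphi=b+\tfrac12b^2\le\theta h+\varepsilon\le1 .$$
Hence $b<1$ and $\varphi\le\theta h+\frac12b\le2h$, which gives $q\le\omega$. So (3.2) holds, and $(I_1)$ holds because $R\ge b+\varphi$.

By (1.2), $\|s_j\|\le(1+\theta)f_j$ and $\|p_j\|\le f_j$. Therefore $x_{k+1}$ and $\hat x_k$ have norm at most $b+(1+\theta)\sum_{j=1}^kf_j$. This is at most $R$ as long as $f_j\le\sigma_2^{j-1}\varphi$ for $1\le j\le k$. Lemma 3.2(ii) now gives $(I_k)$ and this bound on $f_k$ for all $k\ge1$, by induction. The steps are summable, and the limit is a zero of $F$. □

The table compares the bounds on $h$, rounded down. For $\theta=0.1$ and $\theta=0.3$ we used (A) with $\nu=0.442$ and $\nu=0.365$.

| Criterion | needs (1.2) | $\theta=0$ | $0.1$ | $0.3$ | $0.5$ | $0.9$ |
|---|---|---|---|---|---|---|
| (1.3), from [6] | yes | 0.400 | 0.332 | 0.222 | 0.137 | 0.021 |
| Theorem 3.5 | yes | 0.732 | 0.646 | 0.493 | 0.356 | 0.086 |
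| (1.4), classical method [4] | no | 0.500 | 0.334 | 0.144 | 0.055 | 0.001 |
| Theorems 3.3 and 3.4 | no | 0.495 | 0.401 | 0.280 | 0.200 | 0.076 |

Applying Theorems 3.3 and 3.4 to $F'(x_0)^{-1}F$ gives a version that is affine invariant in the sense of [3].

**Corollary 3.6.** *Let $B\subset D$, let $\Gamma=F'(x_0)^{-1}$ exist, and suppose that*
$$\|\Gamma(F'(x)-F'(y))\|\le L\|x-y\|\ \ (x,y\in B),\qquad\|\Gamma F(x_0)\|\le\eta .$$
*Replace the residual test in step 2.1 by $\|\Gamma r_k\|\le\theta\|\Gamma F(x_k)\|$. Then Theorems 3.3 and 3.4 hold with these assumptions in place of* (H), *with $\gamma=1$ and $h=L\eta$.*

**Remark 3.3.** In Theorems 3.3–3.5 the norms $\|A_k^{-1}\|$ are bounded, either by (1.2) or because $\hat x_k\to x^*$ and $F'(x^*)$ is invertible. So $p_k$ and $v_k$ are $O(f_k)$, and the proof of (2.4) gives
$$\|F(x_{k+1})\|\le\eta_k\|F(x_k)\|+O(\|F(x_k)\|^2).$$
The residuals therefore converge superlinearly if $\eta_k\to0$, and quadratically if $\eta_k=O(\|F(x_k)\|)$.

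## 4. Examples

We give two examples that limit any further improvement. The first concerns large forcing terms and satisfies (1.2).

**Theorem 4.1.** *Let $F(x)=x+\frac12x|x|$ on $\mathbb R$, with $L=\gamma=1$, and let $c>1$. For all $\theta$ sufficiently close to $1$ there is a run of Algorithm 1.1 with $\eta_k\le\theta$ and $h\le c(1-\theta)$ that does not converge.*

*Proof.* Fix $1<\lambda<\lambda'<c$. Put $x_0=\lambda'\varepsilon$, $d=\lambda\varepsilon$, and $x_k=(-1)^kd$ for $k\ge1$. For small $\varepsilon$ we may take $h=F(x_0)\le c\varepsilon$. It remains to check the residuals $r_k=F(x_k)+A_k(x_{k+1}-x_k)$, where $A_k=1+|\hat x_k|$.

As $\varepsilon\to0$, we have $r_0/F(x_0)\to-\lambda/\lambda'$. So the first step is admissible for small $\varepsilon$. Next,
$$|\hat x_{k+1}|=d\,\big||\hat x_k|-\tfrac12d\big|\big/A_k .$$
By induction, $|\hat x_k|\le\lambda\lambda'\varepsilon^2\le\lambda'\varepsilon$ for $k\ge1$. Hence, uniformly in $k\ge1$,
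$$\frac{r_k}{F(x_k)}=1-\frac{2A_k}{1+d/2}=-1+\lambda\varepsilon+O(\varepsilon^2).$$
For small $\varepsilon$ this has modulus at most $1-\varepsilon=\theta$. □

The second example satisfies Kantorovich's condition strictly, so Newton's method converges on it.

**Theorem 4.2.** *Give $\mathbb R^3$ the norm $\|\cdot\|_1$. There is a map $F:\mathbb R^3\to\mathbb R^3$ with $1$-Lipschitz derivative, $F'(0)=I$ and $\|F(0)\|_1<\frac12$, such that Algorithm 1.1 with $x_0=0$ and $r_k\equiv0$ reaches a point $\hat x_N$ at which $F'$ is singular.*

*Proof. Step 1: a family of maps.* Let $g(u)=\frac12u^2$ for $u\le\frac58$ and $g(u)=\frac58u-\frac{25}{128}$ for $u\ge\frac58$. Let $\kappa(u)=\frac12\max\{u-\frac{13}{16},0\}^2$. Let $\beta$ be a smooth function with compact support in $(0,\infty)$ and $|\beta''|\le1$. For $x=(u,z,w)$ and $t=u+z$, put $F(x)=x-G(x)$, where
$$G(x)=\Big(h+g(u),\ \ \tfrac12t^2-g(u)-\kappa(u),\ \ tw+\kappa(u)+\beta(w)\Big).$$
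Then $F$ is $C^1$, $F'(0)=I$ and $\|F(0)\|_1=h$. Off the planes $u=\frac58$ and $u=\frac{13}{16}$,
$$G_{uu}=(g'',\,1-g''-\kappa'',\,\kappa''),\qquad G_{uz}=G_{zz}=(0,1,0),$$
$$G_{uw}=G_{zw}=(0,0,1),\qquad G_{ww}=(0,0,\beta'').$$
All these vectors have norm at most $1$, so each column of $F'$ is $1$-Lipschitz. The operator norm is the largest column norm, and hence $F'$ is $1$-Lipschitz.

The exact method is invariant under affine changes of the variables and linear changes of the equations. In the variables $(u,e,w)$, with $e=1-t$, the system is
$$u-h-g(u)=0,\qquad\tfrac12e^2-\big(\tfrac12-h\big)-\kappa(u)=0,\qquad ew-\kappa(u)-\beta(w)=0 .$$
Its Jacobian is triangular, with diagonal entries $1-g'(u)\ge\frac38$, $e$ and $e-\beta'(w)$. Until Step 6 we take $h=\frac12$.

*Step 2: the recurrences.* For $\beta=0$, direct computation in these variables gives
$$x_0=\hat x_0=(0,1,0),\qquad x_1=\big(\tfrac12,\tfrac12,0\big),\qquad\hat x_1=\big(\tfrac58,\tfrac38,0\big),\qquad x_2=\big(\tfrac56,\tfrac16,0\big),$$
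$$\hat x_2=\big(\tfrac{13}{16},\tfrac{25}{192},\tfrac1{1728}\big),\qquad x_3=\big(\tfrac{13}{16},\tfrac{37}{600},\tfrac4{1875}\big).$$
The first coordinate of $x_2$ overshoots $\frac{13}{16}$, and the value $\kappa(\frac56)=\frac1{4608}$ makes $w$ positive. From $\hat x_2$ on we have $u=\frac{13}{16}$, where $\kappa=\kappa'=0$.

Write $e_k,w_k$ and $\hat e_k,\hat w_k$ for the coordinates of $x_k$ and $\hat x_k$. For $k\ge3$ put $\zeta_k=e_k/(2\hat e_{k-1})$ and $\xi_k=e_k/(2\hat e_k)$. The second equation gives
$$\hat e_k=(1-\zeta_k)e_k,\qquad e_{k+1}=(1-\xi_k)e_k,\qquad\xi_k=\frac1{2(1-\zeta_k)},\qquad\zeta_{k+1}=\xi_k(1-\xi_k).$$
Since $\zeta_3=0.2368$, induction yields
$$\tfrac29\le\zeta_k\le\tfrac14,\qquad\tfrac12\le\xi_k\le\tfrac23,\qquad0<\hat e_k\le\tfrac79e_k,\qquad0<e_{k+1}\le\tfrac12\hat e_k. \tag{4.1}$$
These numbers do not depend on $\beta$.

We shall use only functions $\beta$ that vanish near the $w$-coordinates listed above. Put
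$$\rho_k=w_k/e_k,\qquad\hat\rho_k=\hat w_k/\hat e_k,\qquad b_k=2\beta(w_k)/e_k^2,\qquad m_k=\hat\rho_k-\rho_k+b_k .$$
As long as $\beta'$ vanishes at the points $\hat w_j$ where the Jacobian is taken, the third equation gives, for $k\ge3$,
$$\hat e_{k-1}(\hat w_k-w_k)+\hat w_{k-1}(\hat e_k-e_k)=\beta(w_k)-e_kw_k,$$
$$\hat e_k(w_{k+1}-w_k)+\hat w_k(e_{k+1}-e_k)=\beta(w_k)-e_kw_k .$$
Dividing by $\hat e_{k-1}e_k$ and by $\hat e_ke_k$, respectively, we obtain
$$\hat\rho_k=\rho_k+\frac{\zeta_k}{1-\zeta_k}(\hat\rho_{k-1}-\rho_k+b_k),\qquad\rho_{k+1}=\rho_k+\frac{\xi_k}{1-\xi_k}m_k. \tag{4.2}$$
These imply
$$(1-\zeta_{k+1})m_{k+1}=b_{k+1}-\zeta_{k+1}b_k-\xi_k(2\xi_k-1)m_k. \tag{4.3}$$

*Step 3: the run with $\beta=0$.* We have $0<\hat\rho_2=\frac1{225}<\rho_3=\frac{32}{925}$, so $|m_3|<\frac13\rho_3$. By (4.1)–(4.3), $|m_{k+1}|\le\frac8{27}|m_k|$ and $|\rho_{k+1}-\rho_k|\le2|m_k|$. Therefore
$$\sum_{k\ge3}|\rho_{k+1}-\rho_k|\le\tfrac{54}{19}|m_3|<\tfrac{18}{19}\rho_3 .$$
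Thus $\rho_k$ and $\hat\rho_k$ tend to a common limit $\rho_\infty>0$. By (4.1), the sequence $w_3,\hat w_3,w_4,\hat w_4,\dots$ is eventually positive and decreasing, with limit $0$.

*Step 4: making $\rho_k$ large.* Let $\mu>0$ be small compared with $\rho_\infty$ and $\rho_\infty^2$. Choose $K\ge3$ such that, in the run of Step 3,

- $|m_K|\le\mu$ and $\rho_K\ge\rho_\infty-\mu$;
- every nonzero $w_j$ or $\hat w_j$ with $j\le K$ has modulus at least $\hat w_K>0$.

Keep that run up to index $K$, so that $b_K=0$. Continue the numerical sequences by (4.2), choosing $b_k$ through (4.3) so that $m_k=\mu$ for all $k>K$. By (4.1) and (4.3), $|b_{k+1}|\le\mu+\frac14|b_k|$, and so $|b_k|\le\frac43\mu$. Hence, for $k\ge K$,
$$\rho_k\ge\rho_\infty-3\mu,\qquad|\hat\rho_k-\rho_k|\le3\mu,\qquad|\rho_{k+1}-\rho_k|\le2\mu .$$
Moreover, $\rho_{k+1}\ge\rho_k+\mu$ for $k>K$, so $\hat\rho_k\to\infty$.

Put $w_k=\rho_ke_k$ and $\hat w_k=\hat\rho_k\hat e_k$. If $\mu$ is small enough, (4.1) shows that the terms of $w_K,\hat w_K,w_{K+1},\hat w_{K+1},\dots$ are positive, and that each is at most $\frac45$ of the preceding one.

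*Step 5: the choice of $\beta$.* Fix a smooth function $\chi$, supported in $(0.9,1.1)$ and equal to $1$ near $1$. For $N>K$ define
$$\beta(w)=\sum_{k=K+1}^N\tfrac12b_ke_k^2\,\chi(w/w_k)+\lambda\,(w-\hat w_N)\,\chi(w/\hat w_N),\qquad\lambda=\hat e_N. \tag{4.4}$$
By Step 4 the summands have disjoint supports. Each support contains only its own centre among the points $w_j,\hat w_j$. With a constant $C$ depending only on $\chi$,
$$|\beta''|\le C\max\{\mu/\rho_\infty^2,\ |\lambda|/\hat w_N\},\qquad|\lambda|/\hat w_N=1/\hat\rho_N .$$
Choosing first $\mu$ small, then $K$, and then $N$ large, we obtain $|\beta''|\le\frac12$.

By construction, $\beta(w_k)=\frac12b_ke_k^2$ for $k\le N$, and $\beta'(\hat w_k)=0$ for $k<N$. So the algorithm follows the prescribed points up to $\hat x_N$, with invertible Jacobians at $\hat x_0,\dots,\hat x_{N-1}$. At $\hat x_N$ the last diagonal entry is $\hat e_N-\lambda=0$.

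*Step 6: lowering $h$.* Keep all constants in (4.4) fixed except $\lambda$. For $h$ near $\frac12$, the points up to $\hat x_N$ are defined and depend continuously on $h$. They do not depend on $\lambda$, because the $w$-coordinates of $x_0,\dots,x_N$ and $\hat x_0,\dots,\hat x_{N-1}$ stay outside the support of the last summand.

For $h<\frac12$ close enough to $\frac12$, the perturbed $\hat x_N$ still lies in the region where $\beta'=\lambda$. Take $\lambda$ equal to its $e$-coordinate. Then $|\beta''|\le1$ still holds, and $F'(\hat x_N)$ is singular. □

## 5. Concluding remarks

Let $h^*(\theta)$ be the supremum of the numbers $\bar h$ with the following property: in all Banach spaces, whenever (H) holds with $B=D=X$ and $h\le\bar h$, every run of Algorithm 1.1 is well defined and converges to a zero of $F$. Theorems 3.3, 3.4, 4.1 and 4.2 show that
$$h^*(\theta)\ge H(\theta),\qquad0.495\le h^*(0)<\tfrac12,\qquad\lim_{\theta\to1}\frac{h^*(\theta)}{1-\theta}=1 .$$
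So the uniform bound (1.2) is unnecessary in the theorem of [6]. As $\theta\to1$, the bound on $h$ in that theorem is improved by a factor tending to five, and no larger limiting factor is possible, with or without (1.2).

We have not determined the exact value of $h^*(0)$, and we do not claim that our criteria are optimal for intermediate $\theta$. The construction in Theorem 4.2 uses the norm $\|\cdot\|_1$. We do not know whether $h\le1/2$ suffices for exact steps in Hilbert spaces.
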